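# Gaining or Losing Perspective on Boxes and Polytopes: Sharp Bounds for the Cut-off Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In MINLO (mixed-integer nonlinear optimization), a binary variable often switches a vector of activity levels between the origin and a polytope on which a convex cost is paid. The cut-off ratio is the fraction of the volume of the naïve relaxation of this model that the perspective relaxation removes. For growing boxes, Xu and Lee gave a positive lower bound on this ratio for powers of linear forms, and showed that it vanishes for exponentials. We obtain the best possible lower bound, for every dimension $d$ and every real exponent $q>1$, whether the cost is capped by its maximum or by its concave envelope. The order in $d$ improves from $d^{-q}$ to $d^{-1}$, and for the concave envelope the extremal linear form changes at $q=3$. We also determine the ratio under the concave envelope, up to factors depending only on $d$, for every convex function on every polytope. For nonlinear supermodular functions on growing boxes, it vanishes exactly when the function is rapidly varying along the diagonal. Finally, we find the exact rate for every rapidly varying convex function of a nonnegative linear form on a growing polytope.

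## 1 Introduction

Many MINLO models contain a group of $d$ activities governed by one indicator variable $z$. If $z=0$, then the activity levels $\mathbf x$ and their cost $y$ are zero. If $z=1$, then $\mathbf x$ ranges over a polytope $Q$ and a convex cost $f(\mathbf x)$ is paid. The convex hull of this disjunction is described by the perspective of $f$ (see [GL10]), which usually calls for a conic solver. Keeping the constraint $y\ge f(\mathbf x)$ unchanged is simpler, and we want to know how much is lost by doing so.

**Key definitions.** Throughout, $f:\mathbb R^d_{\ge0}\to\mathbb R$ is continuous and convex with $f(\mathbf 0)=0$. The set $Q\subset\mathbb R^d_{\ge0}$ is a full-dimensional polytope, and $\mu\ge f$ is a concave function on $Q$. The *perspective relaxation* and the *naïve relaxation* are
$$
\begin{aligned}
P&:=\operatorname{cl}\{(\mathbf x,y,z): z\mu(\mathbf x/z)\ge y\ge zf(\mathbf x/z),\ \mathbf x\in zQ,\ 0<z\le1\},\\
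P^0&:=\operatorname{cl}\{(\mathbf x,y,z): z\mu(\mathbf x/z)\ge y\ge f(\mathbf x),\ \mathbf x\in zQ,\ 0<z\le1\}.
\end{aligned}
$$
The *cut-off ratio* is $\rho:=1-\operatorname{vol}(P)/\operatorname{vol}(P^0)$. We write $\rho_F(f,Q)$ when $\mu$ is the constant $F:=\max_Qf$, and $\rho_{\rm conc}(f,Q)$ when $\mu$ is the concave envelope $\operatorname{conc}(f)$ on $Q$. The envelope is the smallest admissible $\mu$, and it gives the largest ratio.

**Background.** The comparison of relaxations by volume goes back to [LM94]. [LSS22] carried it out for $P$ and $P^0$ when $d=1$, [LSSX23] treated piecewise-linear under-estimators, and [XL24a] treated simplices. The closest work to ours, and the strongest that we know of for boxes, is that of Xu and Lee [XL24b]. They consider $Q_u:=\mathbf v_0+u[0,1]^d$ as $u\to\infty$, with $\mathbf c,\mathbf v_0>0$. For $f(\mathbf x)=(\mathbf c^\top\mathbf x)^q$ with $q>1$, their Theorem 4.5 states that
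$$
\lim_{u\to\infty}\rho_F(f,Q_u)\ge R(\ell_d),\qquad \ell_d:=\frac{\Gamma(q+1)\,d!}{\Gamma(q+d+1)}\sum_{j=1}^d\Big(\frac jd\Big)^q,\tag{1}
$$
where
$$
R(\theta):=\frac{(q-1)\theta}{q+d+1-(d+2)\theta}.
$$
The same bound follows for $\rho_{\rm conc}$. For $f(\mathbf x)=e^{\mathbf c^\top\mathbf x}-1$, their Theorem 4.4 states that
$$
\rho_{\rm conc}(f,Q_u)\sim(d+1)\rho_F(f,Q_u)\sim\frac{d+1}{u^d\prod_jc_j}.\tag{2}
$$
Their Proposition 4.6 gives a sufficient condition for the ratio to vanish. They leave open the improvement of (1), and the behavior of the ratio for more general functions and domains.

**Organization and contributions.** In Section 2, we recall the volume formulae and estimate them through midpoint gaps of $f$. In Section 3, we write the integral of a function over a box as a sum over faces, with the same weights that occur in the integral of its concave envelope. A theorem of Proschan [Pro65] then lets us compare the two sums term by term. Section 4 contains the results on the cut-off ratio. Our main result, Theorem 4.1, replaces (1) by the best possible bounds for $\rho_F$ and $\rho_{\rm conc}$, valid on every box without passing to a limit. Theorems 4.4 and 4.5 give necessary and sufficient conditions for $\rho_{\rm conc}$ to vanish. Theorem 4.7 extends (2) to all polytopes and all rapidly varying convex functions of a nonnegative linear form. Section 5 lists some remaining questions.

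**Notation.** Vectors are in boldface, and inequalities between them are componentwise. We write $\mathbf e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_I$ for the indicator vector of $I\subseteq[d]$. Boxes are axis-parallel, and $\mathbf v_0\ge0$ is fixed. The random variables $U_1,U_2,\dots$ are independent and uniform on $[0,1]$. We put $\mathbf U:=(U_1,\dots,U_d)$ and $\mathbf U_I:=\sum_{i\in I}U_i\mathbf e_i$. The average over all $k$-subsets of $[d]$ is $\operatorname{avg}_{|I|=k}$. A function $g$ on $[0,\infty)$ is *rapidly varying* (see [BGT87]) if it is eventually positive and $g(\lambda t)/g(t)\to0$ as $t\to\infty$, for every $\lambda\in(0,1)$.

## 2 Basics

Let $\mathbf X$ be uniform on $Q$, and put
$$
A:=\mathbb Ef(\mathbf X),\qquad B:=(d+2)\int_0^1z^d\,\mathbb Ef(z\mathbf X)\,dz,\qquad M:=\mathbb E\mu(\mathbf X).
$$
Convexity gives $B\le A\le M$. Slicing along $z$ gives the following formulae.

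**Theorem 2.1** ([XL24b, Theorems 2.1 and 2.2])**.** *We have*
$$
\operatorname{vol}(P)=\frac{\operatorname{vol}(Q)}{d+2}(M-A),\qquad \operatorname{vol}(P^0)=\frac{\operatorname{vol}(Q)}{d+2}(M-B).
$$
*Hence $\rho=(A-B)/(M-B)$ whenever $M>B$.*

### 2.1 $q$-homogeneous functions

If $f(z\mathbf x)=z^qf(\mathbf x)$ with $q>1$, then $B=\frac{d+2}{q+d+1}A$. So, as in [XL24b],
$$
\rho=R(A/M).\tag{3}
$$
The function $R$ is continuous and strictly increasing on $[0,1]$. Thus sharp bounds on $\rho$ amount to sharp bounds on $A/M$.

### 2.2 Midpoint gaps

For general $f$, define
$$
J(\mathbf x,\mathbf y):=f(\mathbf x)+f(\mathbf y)-2f\Big(\frac{\mathbf x+\mathbf y}2\Big),\qquad K(\mathbf x):=J(\mathbf 0,\mathbf x),\qquad G:=\max_{\mathbf x,\mathbf y\in Q\cup\{\mathbf 0\}}J(\mathbf x,\mathbf y).
$$

**Lemma 2.2.** *For $\mu=\operatorname{conc}(f)$, we have*
$$
\frac{\mathbb EK(\mathbf X)}{d+3}\le A-B\le\frac{d+2}{d+1}\,\mathbb EK(\mathbf X),\qquad M-B\ge\frac{G}{2(d+1)},\qquad M-A\le(d+1)G.
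$$

*Proof.* The function $e(z):=zf(\mathbf x)+(1-z)f(\mathbf y)-f(z\mathbf x+(1-z)\mathbf y)$ is concave and nonnegative on $[0,1]$, and $2e(1/2)=J(\mathbf x,\mathbf y)$. Hence $e(z)\ge 2\min\{z,1-z\}\,e(1/2)$ and $e(z)+e(1-z)\le2e(1/2)$. It follows that
$$
z(1-z)J(\mathbf x,\mathbf y)\le e(z)\le J(\mathbf x,\mathbf y).\tag{4}
$$
Applying (4) with $\mathbf y=\mathbf 0$ in
$$
A-B=(d+2)\int_0^1z^d\,\mathbb E[zf(\mathbf X)-f(z\mathbf X)]\,dz
$$
gives the bounds on $A-B$.

Next, $\operatorname{vol}(P^0)$ is the integral of $\eta(\mathbf x,z):=z\mu(\mathbf x/z)-f(\mathbf x)$ over a $(d+1)$-dimensional pyramid of volume $\operatorname{vol}(Q)/(d+1)$. For $\mathbf x,\mathbf y\in Q$,
$$
\eta\big(\tfrac{\mathbf x+\mathbf y}2,1\big)\ge \tfrac12J(\mathbf x,\mathbf y),\qquad \eta\big(\tfrac{\mathbf x}2,\tfrac12\big)\ge \tfrac12K(\mathbf x).
$$
So $\eta\ge G/2$ at some point. Because $\eta$ is concave and nonnegative, the region under its graph contains a cone of height $G/2$ over the pyramid. Thus
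$$
\operatorname{vol}(P^0)\ge\frac{\operatorname{vol}(Q)}{(d+1)(d+2)}\cdot\frac G2,
$$
which is the bound on $M-B$.

Finally, let $\mathbf m$ be the centroid of $Q$, and let $L\le f$ be affine with $L(\mathbf m)=f(\mathbf m)$. Minkowski's centroid theorem (see [BF34]) states that $\mathbf y:=\mathbf m-(\mathbf x-\mathbf m)/d$ lies in $Q$ for every $\mathbf x\in Q$. Because $\mathbf m=(\mathbf x+d\mathbf y)/(d+1)$, inequality (4) gives
$$
(f-L)(\mathbf x)\le(f-L)(\mathbf x)+d\,(f-L)(\mathbf y)=(d+1)\,e\big(\tfrac1{d+1}\big)\le(d+1)G.
$$
Therefore $\operatorname{conc}(f)\le L+(d+1)G\le f+(d+1)G$ on $Q$. ∎

## 3 Comparing relaxations on box domains

A function $\varphi$ is *supermodular* if $\varphi(\mathbf x\vee\mathbf y)+\varphi(\mathbf x\wedge\mathbf y)\ge\varphi(\mathbf x)+\varphi(\mathbf y)$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Every convex function of a linear form with nonnegative coefficients is supermodular.

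Suppose that $\varphi$ is convex and supermodular on $[0,1]^d$. Then $\operatorname{conc}(\varphi)$ agrees with $\varphi$ at the vertices, and it is affine on each simplex $\{0\le y_{i_1}\le\dots\le y_{i_d}\le1\}$ of Kuhn's triangulation ([Lov83], [TRX13, Theorem 3.3]). The vertex $\mathbf 1_I$ belongs to $|I|!\,(d-|I|)!$ of these simplices. So, as in the proof of [XL24b, Lemma 4.3],
$$
(d+1)\,\mathbb E\operatorname{conc}(\varphi)(\mathbf U)=\sum_{k=0}^d\operatorname*{avg}_{|I|=k}\varphi(\mathbf 1_I).\tag{5}
$$

The mean of $\varphi$ itself has an expansion of the same form. Each vertex value is replaced by the mean value, at that vertex, of a random tangent plane. The telescoping in the proof is of the kind used for the Hart–Mas-Colell potential of a cooperative game [HM89].

**Lemma 3.1.** *For $\varphi\in C^1([0,1]^d)$ and $I\subseteq[d]$, let*
$$
t_I:=\mathbb E\big[\varphi(\mathbf U_I)+\nabla\varphi(\mathbf U_I)^\top(\mathbf 1_I-\mathbf U_I)\big],\qquad T_k:=\operatorname*{avg}_{|I|=k}t_I.
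$$
*Then $(d+1)\,\mathbb E\varphi(\mathbf U)=\sum_{k=0}^dT_k$.*

*Proof.* Let $\alpha_I:=\mathbb E\varphi(\mathbf U_I)$ and $\bar\alpha_k:=\operatorname{avg}_{|I|=k}\alpha_I$. For $i\in I$, integration by parts in the $i$-th variable gives
$$
\mathbb E[(1-U_i)\,\partial_i\varphi(\mathbf U_I)]=\alpha_I-\alpha_{I\setminus\{i\}}.
$$
Hence $t_I=(|I|+1)\alpha_I-\sum_{i\in I}\alpha_{I\setminus\{i\}}$. Averaging gives $T_0=\bar\alpha_0$ and $T_k=(k+1)\bar\alpha_k-k\bar\alpha_{k-1}$ for $k\ge1$. The sum telescopes to $(d+1)\bar\alpha_d$. ∎

### 3.1 Powers of linear forms

Fix $q>1$. A probability vector $\mathbf p\in\mathbb R^k$ *majorizes* a probability vector $\mathbf p'\in\mathbb R^k$ if, for each $j$, the sum of the $j$ largest entries of $\mathbf p$ is at least the corresponding sum for $\mathbf p'$.

**Theorem 3.2** ([Pro65])**.** *Let $Y_1,\dots,Y_k$ be independent, with a common even log-concave density. If $\mathbf p$ majorizes $\mathbf p'$, then for all $r\ge0$,*
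$$
\Pr\Big(\Big|\sum_ip_iY_i\Big|\ge r\Big)\ge\Pr\Big(\Big|\sum_ip_i'Y_i\Big|\ge r\Big).
$$

Let $h(t):=qt^{q-1}-(q-1)t^q$. This is the value at $1$ of the tangent to the $q$-th power at $t$. Because $h'(t)=q(q-1)t^{q-2}(1-t)$, the function $h$ increases from $0$ to $1$ on $[0,1]$. For a probability vector $\mathbf p\in\mathbb R^k$, put
$$
H(\mathbf p):=\mathbb E\,h\Big(\sum_ip_iU_i\Big),\qquad H_k:=H(\tfrac1k,\dots,\tfrac1k).
$$
In particular, $H_1=2/(q+1)$. The next lemma is the source of the threshold $q=3$.

**Lemma 3.3.** *Let $\mathbf p\in\mathbb R^k$ be a probability vector. If $q\ge3$, then $H_1\ge H(\mathbf p)\ge H_k\ge H_{k+1}$. If $1<q\le3$, then all three inequalities are reversed.*

*Proof.* Let $\psi(r):=\frac12[h(\frac12+r)+h(\frac12-r)]$ for $0\le r\le\frac12$. By symmetry,
$$
H(\mathbf p)=\mathbb E\,\psi\Big(\Big|\sum_ip_i(U_i-\tfrac12)\Big|\Big).
$$
For $0<r<\frac12$, we have
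$$
\psi'(r)=\tfrac{q(q-1)}2\big(\tfrac14-r^2\big)\Big[\big(\tfrac12+r\big)^{q-3}-\big(\tfrac12-r\big)^{q-3}\Big].
$$
So $\psi$ is nondecreasing if $q\ge3$, and nonincreasing if $q\le3$. Now apply Theorem 3.2 with $Y_i=U_i-\frac12$. The vector $\mathbf e_1$ majorizes $\mathbf p$, which majorizes $(\frac1k,\dots,\frac1k)$. Also, $(\frac1k,\dots,\frac1k,0)$ majorizes $(\frac1{k+1},\dots,\frac1{k+1})$. ∎

Our bounds use the constants
$$
m_d:=\mathbb E\Big(\frac{U_1+\dots+U_d}d\Big)^q=\frac{\Gamma(q+1)}{\Gamma(q+d+1)\,d^q}\sum_{j=0}^d(-1)^{d-j}\binom dj j^{q+d},\qquad
\theta_d:=\frac{(d+1)\,d^q\,m_d}{\sum_{k=1}^dk^q}.
$$
The closed form comes from integrating one variable at a time; for integer $q$, it appears in [XL24b, Remark 3.5]. Note that $m_1=1/(q+1)$ and $\theta_1=H_1$.

**Proposition 3.4.** *Let $\varphi(\mathbf y):=(b+\mathbf a^\top\mathbf y)^q$ on $[0,1]^d$, where $b\ge0$, $\mathbf a\ge0$ and $\mathbf a\ne\mathbf 0$. Put $A:=\mathbb E\varphi(\mathbf U)$, $M:=\mathbb E\operatorname{conc}(\varphi)(\mathbf U)$ and $F:=\varphi(\mathbf 1)$.*

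*(i) If $1<q\le3$, then $A/M\ge\theta_1$. If also $b=0$, then $A/M\le\theta_d$.*

*(ii) If $q\ge3$, then $A/M\ge\theta_d$. If also $b=0$, then $A/M\le\theta_1$.*

*(iii) For all $q>1$, we have $A/F\ge m_d$. If $b=0$, then $A/F\le m_1$.*

*Proof.* Write $a(I):=\sum_{i\in I}a_i$, $\sigma_I:=b+a(I)$ and $\omega_k:=\operatorname{avg}_{|I|=k}\sigma_I^q$. By (5) and Lemma 3.1,
$$
\frac AM=\frac{\sum_{k=0}^dT_k}{\sum_{k=0}^d\omega_k},\qquad T_0=\omega_0=b^q.\tag{6}
$$

We first compare $T_k$ with $\omega_k$. If $a(I)=0$, then $t_I=\sigma_I^q=b^q$. If $a(I)>0$, let $\mathbf p_I:=(a_i/a(I))_{i\in I}$. Because $h$ is increasing,
$$
t_I=\sigma_I^q\,\mathbb E\,h\Big(\frac{b+\mathbf a^\top\mathbf U_I}{b+a(I)}\Big)\ge\sigma_I^q\,H(\mathbf p_I),
$$
with equality when $b=0$. Using Lemma 3.3 and $H_k\le1$, we get, for $k\ge1$,
$$
T_k\ge\min\{H_1,H_k\}\,\omega_k,\qquad\text{and}\qquad T_k\le\max\{H_1,H_k\}\,\omega_k\quad\text{if }b=0.\tag{7}
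$$
The minimum equals $H_1$ when $q\le3$, and the maximum equals $H_1$ when $q\ge3$. With (6), this proves the two bounds involving $\theta_1$.

We turn to the bounds involving $\theta_d$. In the special case $b=0$, $\mathbf a=\mathbf 1$, we have $\omega_k=k^q$, $T_k=k^qH_k$ and $A/M=\theta_d$. So (6) gives
$$
\theta_d=\frac{\sum_{k=1}^dk^qH_k}{\sum_{k=1}^dk^q}\le1.\tag{8}
$$
For general $\mathbf a$ and $b$, the sequence $r_k:=\omega_k/k^q$, $1\le k\le d$, is nonincreasing. Indeed, if $|I|=k+1$, then
$$
\frac{\sigma_I}{k+1}\le\frac bk+\frac{a(I)}{k+1}=\frac1{k+1}\sum_{i\in I}\frac{\sigma_{I\setminus\{i\}}}k.
$$
Taking $q$-th powers, applying Jensen's inequality and averaging over $I$ gives $r_{k+1}\le r_k$. By (8), the identity behind Chebyshev's sum inequality reads
$$
\Big(\sum_{k=1}^dk^q\Big)\sum_{k=1}^d\omega_k(H_k-\theta_d)=\sum_{1\le j<k\le d}j^qk^q(r_j-r_k)(H_j-H_k).\tag{9}
$$
If $q\ge3$, then (9) is nonnegative by Lemma 3.3. Hence (7) gives
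$$
\sum_{k=0}^dT_k\ge\omega_0+\sum_{k=1}^d\omega_kH_k\ge\theta_d\sum_{k=0}^d\omega_k.
$$
If $q\le3$, then (9) is nonpositive. If also $b=0$, then (7) gives
$$
\sum_{k=0}^dT_k\le\sum_{k=1}^d\omega_kH_k\le\theta_d\sum_{k=0}^d\omega_k.
$$
This proves (i) and (ii).

For (iii), let $\mathbf p:=\mathbf a/a([d])$. Then $A/F\ge\mathbb E(\mathbf p^\top\mathbf U)^q$, with equality when $b=0$. The right side is a convex, permutation-invariant function of the probability vector $\mathbf p$. So it is smallest at $\mathbf 1/d$ and largest at $\mathbf e_1$. ∎

### 3.2 Supermodular functions

For a supermodular function on a box, the largest midpoint gap $G$ is explicit.

**Lemma 3.5.** *If $f$ is supermodular on $\mathbb R^d_{\ge0}$, then $J(\mathbf x,\mathbf y)\le K(\mathbf w)$ whenever $\mathbf 0\le\mathbf x,\mathbf y\le\mathbf w$. In particular, $K$ is nondecreasing, and $G=K(\mathbf w)$ for a box with largest vertex $\mathbf w$.*

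*Proof.* We use the standard fact (see [MM05]) that $f$ has increasing increments:
$$
f(\mathbf s+\mathbf a)-f(\mathbf s)\le f(\mathbf s'+\mathbf a)-f(\mathbf s')\qquad(\mathbf 0\le\mathbf s\le\mathbf s',\ \mathbf a\ge\mathbf 0).\tag{10}
$$
To see this, telescope to the case in which $\mathbf a$ and $\mathbf s'-\mathbf s$ are multiples of $\mathbf e_i$ and $\mathbf e_j$. Then (10) is convexity if $i=j$, and supermodularity otherwise.

Replacing $\mathbf x,\mathbf y$ by $\mathbf x\wedge\mathbf y,\mathbf x\vee\mathbf y$ preserves the midpoint and does not decrease $J$. So assume $\mathbf x\le\mathbf y$. Split each of the increments on the left below into two equal steps, and apply (10) to each step:
$$
\begin{aligned}
f(\mathbf w)-f(\mathbf y)&\ge2\big[f(\tfrac{\mathbf x+\mathbf w}2)-f(\tfrac{\mathbf x+\mathbf y}2)\big],\\
f(\mathbf x)-f(\mathbf 0)&\le2\big[f(\tfrac{\mathbf x+\mathbf w}2)-f(\tfrac{\mathbf w}2)\big].
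\end{aligned}
$$
These inequalities say that $J(\mathbf x,\mathbf y)\le J(\mathbf x,\mathbf w)\le J(\mathbf 0,\mathbf w)$. ∎

## 4 Cut-off ratio

We begin with the sharp form of (1).

**Theorem 4.1.** *Let $f(\mathbf x):=(\mathbf c^\top\mathbf x)^q$, where $q>1$, $\mathbf c\ge0$ and $\mathbf c\ne\mathbf 0$.*

*(a) For every box $Q\subset\mathbb R^d_{\ge0}$,*
$$
\rho_F(f,Q)\ge R(m_d),\qquad
\rho_{\rm conc}(f,Q)\ge\begin{cases}\dfrac2{q+d+3},&1<q\le3,\\[2mm] R(\theta_d),&q\ge3.\end{cases}
$$

*(b) These bounds are best possible for every $d$ and $q$. More precisely, as $\mathbf c$ varies:*

- *$\lim_{u\to\infty}\rho_F(f,Q_u)$ takes exactly the values from $R(m_d)$, attained at $\mathbf c=\mathbf 1$, to $R(m_1)$, attained at $\mathbf c=\mathbf e_1$;*
- *$\lim_{u\to\infty}\rho_{\rm conc}(f,Q_u)$ takes exactly the values between $R(\theta_d)$, attained at $\mathbf c=\mathbf 1$, and $2/(q+d+3)$, attained at $\mathbf c=\mathbf e_1$.*

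*(c) If $q=3$, then $\lim_{u\to\infty}\rho_{\rm conc}(f,Q_u)=2/(d+6)$ for every $\mathbf c$.*

*Proof.* Write $Q=\prod_j[v_j,v_j+s_j]$. The substitution $x_j=v_j+s_jy_j$ turns $f$ into the function $\varphi$ of Proposition 3.4, with $b=\mathbf c^\top\mathbf v$ and $a_j=c_js_j$. It preserves $A$, $M$ and $F$. So (a) follows from (3) and Proposition 3.4, because
$$
R(\theta_1)=\frac{2(q-1)}{(q+1)(q+d+1)-2(d+2)}=\frac2{q+d+3}.
$$

For $Q_u$, dividing $\varphi$ by $u^q$ lets us take $\mathbf a=\mathbf c$ and $b=\mathbf c^\top\mathbf v_0/u$. By (5), the ratios $A/M$ and $A/F$ are continuous in $(\mathbf a,b)$. So the limits exist, correspond to $b=0$, and are continuous in $\mathbf c$. Proposition 3.4 places them in the stated intervals.

At $b=0$, the pair $(A/M,A/F)$ equals $(\theta_d,m_d)$ for $\mathbf c=\mathbf 1$. It equals $(\theta_1,m_1)$ for $\mathbf c=\mathbf e_1$, where the envelope is $y_1$. The set of admissible $\mathbf c$ is connected, so all intermediate values occur. This proves (b).

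For $q=3$ and $b=0$, parts (i) and (ii) of Proposition 3.4 together give $A/M=\theta_1$. This proves (c). ∎

**Remark 4.2.** By continuity, the bounds remain best possible under the restriction $\mathbf c>0$ of [XL24b]. For fixed $q$ and $d\to\infty$,
$$
\ell_d\sim\frac{\Gamma(q+1)}{q+1}\,d^{1-q},\qquad m_d\to2^{-q},\qquad\theta_d\to(q+1)2^{-q}.
$$
So the bound (1) has order $d^{-q}$, while each bound in Theorem 4.1 has order $d^{-1}$. For $d=10$, the lower bounds are as follows.

| $q$ | Bound (1) | Sharp bound on $\rho_F$ | Sharp bound on $\rho_{\rm conc}$ |
|---|---|---|---|
| 2 | 0.0047 | 0.0261 | 0.1333 |
| 3 | 0.0015 | 0.0223 | 0.1250 |

**Remark 4.3.** Theorem 4.1(a) also holds for $f(\mathbf x)=\sum_i(\mathbf c_i^\top\mathbf x)^q$ with nonzero $\mathbf c_i\ge0$. Indeed, $A$ and $F$ are additive over the summands, and so is $M$, by (5).

We next estimate the cut-off ratio for an arbitrary convex function on an arbitrary polytope. The estimate does not require computing the concave envelope.

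**Theorem 4.4.** *Suppose that $G>0$, and let*
$$
\kappa(f,Q):=\frac{\mathbb E\,[f(\mathbf X)-2f(\mathbf X/2)]}{G}.
$$
*Then*
$$
\frac{\kappa(f,Q)}{(d+2)^2}\le\rho_{\rm conc}(f,Q)\le2(d+2)\,\kappa(f,Q).
$$
*Thus, along any sequence of such functions and polytopes in a fixed dimension, $\rho_{\rm conc}\to0$ if and only if $\kappa\to0$, and the two have the same order.*

*Proof.* The upper bound follows by inserting Lemma 2.2 into $\rho_{\rm conc}=(A-B)/(M-B)$. For the lower bound, note that $0\le\kappa\le1$. So Lemma 2.2 gives
$$
\rho_{\rm conc}=\frac{A-B}{(A-B)+(M-A)}\ge\frac{\kappa}{\kappa+(d+1)(d+3)}\ge\frac\kappa{(d+2)^2}.\qquad∎
$$

For supermodular functions on growing boxes, this criterion depends only on the values of $f$ along the diagonal.

**Theorem 4.5.** *Suppose that $f$ is supermodular on $\mathbb R^d_{\ge0}$ and not linear. Let $\phi(t):=f(t\mathbf 1)$ and $\chi(t):=\phi(t)-2\phi(t/2)$.*

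*(a) $\lim_{u\to\infty}\rho_{\rm conc}(f,Q_u)=0$ if and only if $\phi$ is rapidly varying.*

*(b) $\liminf_{u\to\infty}\rho_{\rm conc}(f,Q_u)>0$ if and only if $\chi(2t)=O(\chi(t))$ as $t\to\infty$.*

*Proof.* By Lemma 3.5, $\chi(t)=K(t\mathbf 1)$ is nondecreasing. It is eventually positive, since otherwise the same lemma would give $J\equiv0$, and $f$ would be linear. Put $\chi_0(u):=K(\mathbf v_0+u\mathbf 1)$, so that
$$
\chi(u)\le\chi_0(u)\le\chi(u+\|\mathbf v_0\|_\infty).
$$
By monotonicity, $\chi_0$ is rapidly varying exactly when $\chi$ is. The same holds for the doubling condition in (b).

On $Q_u$ we have $G=\chi_0(u)$. For $\lambda\in(0,1)$, the events $\mathbf X\ge\mathbf v_0+\lambda u\mathbf 1$ and $\mathbf X\le\mathbf v_0+\lambda u\mathbf 1$ have probabilities $(1-\lambda)^d$ and $\lambda^d$. Because $K$ is nonnegative and nondecreasing,
$$
(1-\lambda)^d\,\frac{\chi_0(\lambda u)}{\chi_0(u)}\le\kappa(f,Q_u)\le\frac{\chi_0(\lambda u)}{\chi_0(u)}+1-\lambda^d.\tag{11}
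$$

We prove (b) first. The doubling condition and (11) with $\lambda=\frac12$ give $\liminf\kappa>0$. Conversely, suppose that $\kappa\ge\varepsilon>0$ for large $u$, and choose $\lambda<1$ with $1-\lambda^d\le\varepsilon/2$. Then $\chi_0(\lambda u)\ge\frac\varepsilon2\chi_0(u)$ for large $u$. Iterating this $j$ times, where $\lambda^j\le\frac12$, gives the doubling condition. Theorem 4.4 now yields (b).

For (a), inequality (11) shows that $\kappa\to0$ exactly when $\chi_0$ is rapidly varying; for the "if" direction, let $u\to\infty$ and then $\lambda\to1$. By Theorem 4.4, it remains to show that $\chi$ is rapidly varying exactly when $\phi$ is. We show that either property forces $\phi\sim\chi$.

This is immediate if $\phi$ is rapidly varying. If $\chi$ is, then $r:=\phi/\chi$ satisfies
$$
r(t)=1+\delta(t)\,r(t/2),\qquad\delta(t):=2\chi(t/2)/\chi(t)\to0.
$$
Choose $t_0$ so that $\chi>0$ on $[t_0/2,\infty)$ and $\delta\le\frac12$ on $[t_0,\infty)$. By induction over dyadic intervals, $|r|\le\max\{2,\max_{[t_0/2,t_0]}|r|\}$ on $[t_0/2,\infty)$. The recursion then gives $r(t)\to1$. ∎

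**Example 4.6.** Part (b) gives a positive gap for $(\mathbf c^\top\mathbf x)\log(1+\mathbf c^\top\mathbf x)$ with $\mathbf c>0$. It does so also for every nonlinear convex polynomial with nonnegative coefficients and no constant term.

Part (a) shows that fast growth alone does not make the ratio vanish. Let $g$ be the piecewise-linear interpolant of $e^t-1$ at $0,1,4,4^2,\dots$. Then $g(t)\ge e^t-1$, but $g(2\cdot4^j)\ge\frac13g(4^{j+1})$ for all $j\ge0$. So $g$ is not rapidly varying, and $\rho_{\rm conc}(f,Q_u)\not\to0$ for $f(\mathbf x)=g(\mathbf 1^\top\mathbf x)$.

Supermodularity cannot be dropped. For $d\ge2$, the Euclidean norm has $A=B$, and hence cut-off ratio $0$.

Finally, we extend the exact rate (2). Let $S\subset\mathbb R^d_{\ge0}$ be a full-dimensional polytope, and let $\mathbf c\ge0$ be nonzero. Put $\tau:=\max_{\mathbf x\in S}\mathbf c^\top\mathbf x>0$, and let $\Phi$ be the face on which this maximum is attained. For $\mathbf W$ uniform on $S$, the variable $Y:=\tau-\mathbf c^\top\mathbf W\in[0,\tau]$ has a piecewise-polynomial density $p$, which is positive just to the right of $0$. Define the integer $n\ge1$ and the constants $\gamma,\beta>0$ by
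$$
p(s)\sim\frac{\gamma\,s^{n-1}}{(n-1)!}\quad(s\downarrow0),\qquad
\beta:=\int_0^1\frac{\operatorname{vol}(\lambda\Phi+(1-\lambda)S)}{\operatorname{vol}(S)}\,d\lambda.
$$
If $\Phi$ is a vertex, then $n=d$ and $\beta=1/(d+1)$.

**Theorem 4.7.** *Let $g$ be continuous, convex and rapidly varying on $[0,\infty)$, with $g(0)=0$. Put $f(\mathbf x):=g(\mathbf c^\top\mathbf x)$, $S_u:=\mathbf v_0+uS$, $t_u:=\mathbf c^\top\mathbf v_0+u\tau$, and*
$$
g_n(t):=\int_0^t\frac{(t-r)^{n-1}}{(n-1)!}\,g(r)\,dr.
$$
*Then, as $u\to\infty$,*
$$
\beta\,\rho_{\rm conc}(f,S_u)\sim\rho_F(f,S_u)\sim\frac\gamma{u^n}\cdot\frac{g_n(t_u)}{g(t_u)}.
$$

*Proof.* By convexity, $g$ is bounded below, increases wherever it is positive, and tends to infinity. Thus $\max_{[0,t]}|g|=g(t)$ for large $t$, and $F=g(t_u)$ for large $u$. Rapid variation gives
$$
g(t_u-\varepsilon u)=o\big(g(t_u-\varepsilon'u)\big)\qquad(0\le\varepsilon'<\varepsilon<\tau).\tag{12}
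$$

We first estimate $A$, by comparing
$$
A=\int_0^\tau g(t_u-us)\,p(s)\,ds\qquad\text{with}\qquad\frac{\gamma\,g_n(t_u)}{u^n}=\int_0^{t_u/u}g(t_u-us)\,\frac{\gamma s^{n-1}}{(n-1)!}\,ds.
$$
Fix a small $\varepsilon>0$. In each integral, the range $s>\varepsilon$ contributes $O(g(t_u-\varepsilon u))$. On $0<s\le\varepsilon$, the integrand is positive for large $u$, and it contributes at least a positive constant times $g(t_u-\varepsilon u/2)$. By (12), the range $s>\varepsilon$ is negligible. On $(0,\varepsilon]$, the ratio of the two weights is uniformly close to $1$ when $\varepsilon$ is small. Therefore
$$
A\sim\gamma u^{-n}g_n(t_u),\qquad A\to\infty,\qquad g(t_u-\varepsilon u)=o(A).\tag{13}
$$
Moreover, $A\le\Pr(Y\le\varepsilon)F+g(t_u-\varepsilon u)$. So $A=o(F)$, by (12) and because $\varepsilon$ is arbitrary.

We next show that $B=o(A)$. For $z\le1-\varepsilon/\tau$, we have $zt_u\le t_u-\varepsilon u$, so $|\mathbb Ef(z\mathbf X)|\le g(t_u-\varepsilon u)$. For the remaining $z$, we have $\min g\le\mathbb Ef(z\mathbf X)\le zA$. By (13), $\limsup|B|/A\le(d+2)\varepsilon/\tau$, and again $\varepsilon$ is arbitrary. Hence
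$$
\rho_F=\frac{A-B}{F-B}\sim\frac AF.
$$

It remains to estimate $M$ for $\mu=\operatorname{conc}(f)$. Let $\mathbf s_1,\dots,\mathbf s_N$ be the vertices of $S$. Because $f$ is convex, for $\mathbf y\in S$ we have
$$
\operatorname{conc}(f)(\mathbf v_0+u\mathbf y)=\max\Big\{\sum_i\lambda_if(\mathbf v_0+u\mathbf s_i):\ \sum_i\lambda_i\mathbf s_i=\mathbf y,\ \sum_i\lambda_i=1,\ \lambda_i\ge0\Big\}.
$$
By (12), $f(\mathbf v_0+u\mathbf s_i)/F$ tends to $1$ if $\mathbf s_i\in\Phi$, and to $0$ otherwise. So $\operatorname{conc}(f)(\mathbf v_0+u\mathbf y)/F$ converges uniformly to $\Lambda(\mathbf y)$, the largest total weight that such a representation of $\mathbf y$ can put on vertices of $\Phi$. Now $\Lambda(\mathbf y)\ge\lambda$ exactly when $\mathbf y\in\lambda\Phi+(1-\lambda)S$. Hence $M/F\to\mathbb E\Lambda(\mathbf W)=\beta$, and $\rho_{\rm conc}\sim A/(\beta F)$. Substituting (13) completes the proof. ∎

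**Example 4.8.** For $S=[0,1]^d$ and $\mathbf c>0$, we have $n=d$, $\gamma=1/\prod_jc_j$ and $\beta=1/(d+1)$. If $g(t)=e^t-1$, then $g_d\sim g$, and we recover (2).

For $g(t)=(t+1)^{\log(t+1)}-1$, [XL24b, Example 4.8] shows that $\rho_F\to0$, without a rate. Here $g'(t)/g(t)\sim2\log t/t$, so $d$ applications of l'Hôpital's rule give $g_d(t)/g(t)\sim(t/(2\log t))^d$. Therefore
$$
\rho_{\rm conc}(f,Q_u)\sim\frac{d+1}{\prod_jc_j}\Big(\frac{\mathbf c^\top\mathbf 1}{2\log u}\Big)^d.
$$

## 5 Concluding remarks

We have strengthened the results of [XL24b] on the cut-off ratio in three ways.

- For powers of linear forms on boxes, we found the optimal lower bounds and the full range of limiting values. Under the concave envelope, the naïve relaxation does best for a single-variable cost when $q\le3$, and for equal coefficients when $q\ge3$.
- We gave a necessary and sufficient condition for $\rho_{\rm conc}$ to vanish, for all convex functions and polytopes. For nonlinear supermodular functions on growing boxes, it reduces to rapid variation along the diagonal.
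- We extended the exact rate for exponentials to rapidly varying functions of a linear form. The factor $d+1$ between the two ratios persists on every polytope where the form has a unique maximizer.

We do not claim that the factors in Theorem 4.4 are optimal, and it would be useful to know their true dependence on $d$. It also remains to find a sharp analogue of Theorem 4.1 for zonotopes with more than $d$ generators, where formula (5) does not apply.
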